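# A Sharp Threshold for Ultra High Dimensional Variable Selection by Random-Access Algorithms in Superlinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample size needed for fast variable selection in the latent factor regression model of Wang (2012). Let $b_1^2\ge\cdots\ge b_k^2$ be the squared nonzero coefficients of the standardized, factor profiled predictors, and let $\sigma^2$ be the profiled noise variance. The critical sample size is
$$n^*=2\log p\cdot\max_l\,(\sigma^2+b_l^2+\cdots+b_k^2)/b_l^2 .$$
Above it, profiled sequential screening (PSS) is selection consistent after $O(p)$ reads of the predictors. Below it, every algorithm with $p^{o(1)}$ bits of memory and $o(p\log p/\log^4n)$ reads misses a relevant predictor, with probability tending to one. The algorithm may choose each read adaptively and compute without limit between reads. No complexity conjecture is assumed. For equal coefficients, such an algorithm finds no relevant predictor at all, even at sample sizes where exhaustive search finds every one.

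**KEY WORDS:** Branching Program; Factor Profiling; Profiled Sequential Screening; Selection Consistency; Statistical-Computational Gap; Time-Space Tradeoff

## 1. INTRODUCTION

When the number of predictors $p$ is exponential in a power of the sample size $n$, a selection method can afford to examine each predictor a modest number of times and to remember very few of them. Sure independence screening (Fan and Lv, 2008) and forward regression (Wang, 2009) work in this way. Wang (2012) extended the approach to predictors and errors that share latent factors. He proved that marginal screening is path consistent once the factors are profiled out. He also proposed PSS, which did better in his simulations, but he gave no theory for it. This leaves a natural question. Could another method of similar cost do better still?

For independent normal predictors with $k$ comparable coefficients and little noise, the sample size $2k\log p$ appears repeatedly. It is the threshold of the LASSO (Wainwright, 2009), and it suffices for orthogonal matching pursuit; see Fletcher et al. (2012) for a review and Takeuchi (2024) for message passing. Exhaustive search needs fewer observations (Scarlett and Cevher, 2017). Evidence that this gap is intrinsic comes from the geometry of the least squares criterion (Gamarnik and Zadik, 2022) and from low-degree polynomials (Bandeira et al., 2022). Those arguments concern particular families of methods.

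Unconditional bounds are known for statistical problems whose data arrive in a stream or are divided among machines (Steinhardt and Duchi, 2015; Braverman et al., 2016; Rashtchian et al., 2021; Garg et al., 2026). There, access to the data is prescribed. A computer with random access can use what it has just read to decide what to read next, and superlinear time bounds for it are scarce (Beame et al., 2001; Ajtai, 2002). For explicit problems with $p$ inputs and a short output, the largest such bounds known to us are of order $p\log p$ (Beame et al., 2003).

We prove a random-access lower bound for variable selection. Under the dimension condition of Wang (2012), its time budget is within a power of $\log\log p$ of $p\log p$. It holds for typical data, the failure probability tends to one, and the constant in the sample size is exact. PSS attains this constant for every coefficient vector.

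Section 2 gives the model and the lower bound. Section 3 shows that PSS attains it, and Section 4 gives two examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. RANDOM-ACCESS SCREENING THEORY

### 2.1. Model and Notations

For independent subjects $i=1,\dots,n$, let
$$Y_i=X_i^\top\theta+Z_i^\top\alpha+\tilde\varepsilon_i,\qquad X_i=BZ_i+\widetilde X_i . \tag{2.1}$$
Here $Z_i\in\mathbb R^d$ is a latent factor, $\widetilde X_i\in\mathbb R^p$ has independent components with variances $\tilde\sigma_j^2$, and $\mathrm{var}(\tilde\varepsilon_i)=\sigma^2$. The case $d=0$ is ordinary regression with independent predictors. Write $\mathbb Y$, $\mathbb X_j$ and $\widetilde{\mathbb X}_j$ for the data vectors in $\mathbb R^n$, and $\mathbb Z$ for the $n\times d$ factor matrix.

Put $\gamma=B^\top\theta+\alpha$ and $x_j=\widetilde{\mathbb X}_j/\tilde\sigma_j$. Let $\mathcal M_T=\{J_1,\dots,J_k\}$ be the true model. Set $b_l=\tilde\sigma_{J_l}\theta_{J_l}$, labeled so that $|b_1|\ge\cdots\ge|b_k|>0$. Under the normality condition of Appendix A,
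$$\mathbb Y-\mathbb Z\gamma=\sum_{l=1}^kb_lx_{J_l}+\sigma e, \tag{2.2}$$
where $e,x_1,\dots,x_p$ are independent $N(0,I_n)$ vectors.

Define $v_l=\sigma^2+\sum_{i\ge l}b_i^2$. Then $b_l^2/v_l$ is the squared partial correlation of the $l$th relevant predictor with the response, given the factors and the stronger predictors. For $a>0$, let
$$k(a)=\max\big\{0\le h\le k:\ nb_l^2/v_l\ge2a\log p\ \text{ for all }l\le h\big\}. \tag{2.3}$$

### 2.2. Random-Access Procedures

A *$(T,M)$-procedure* has a memory state $s\in\{0,1\}^M$ and runs for $T$ steps. At each step it chooses an index $j$ as a function of $s$, reads $\mathbb X_j$ exactly, and replaces $s$ by a function of $(s,\mathbb X_j)$. Its final state determines a set $\widehat{\mathcal M}$ of at most $M$ indices.

These functions are arbitrary measurable maps and may change from step to step. They may depend on $\mathbb Y$ and on an independent random seed, neither of which is charged to memory. We call the procedure *informed* if they may also depend on $\mathbb Z$, $B$, $(\tilde\sigma_j)$, $\gamma$, $\sigma$ and $(b_l)$.

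This is the branching program model of complexity theory. It contains iterated screening, forward regression, active-set methods and stochastic model searches, whenever they stay within the two budgets.

### 2.3. The Lower Bound

Fix $B$, $(\tilde\sigma_j)$, $\gamma$, $\sigma$ and $(b_l)$. Draw $(J_1,\dots,J_k)$ uniformly from the sequences of distinct indices; this determines $\theta$ and $\alpha$.

**Theorem 1.** *Assume conditions (A1) and (A3) of Appendix A, and fix $0<\epsilon<1$. If*
$$T=o\big(p\log p/\log^4n\big)\qquad\text{and}\qquad M\le p^{\epsilon/20},$$
*then every informed $(T,M)$-procedure satisfies*
$$P\big\{J_l\notin\widehat{\mathcal M}\ \text{ for every }\ l>k(1-\epsilon)\big\}\to1 .$$

When $\log p\asymp n^\hbar$, as in Wang (2012), the time budget equals $n^{\hbar-o(1)}$ complete scans of the data. The memory and the reported list may both exceed every power of $n$.

The proof, in Appendices C and D, cuts the computation into many short segments. It considers the *pattern* of each predictor, meaning the set of segments that read it. Predictors with disjoint patterns are conditionally independent after suitable conditioning. These devices come from Borodin et al. (1993), Beame et al. (2001, 2003) and Ajtai (2002). We bound a likelihood ratio from below only, as in Babai et al. (1986).

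The main difficulty is that patterns depend on the data. Conditioning on them may reveal many bits about each relevant predictor, so its conditional law can be far from its original law. We show that its moments, up to a degree of order $\log p/\log n$, are nevertheless almost unchanged. A law with small relative entropy and correct moments becomes nearly normal after smoothing, and the additive form of (2.2) supplies that smoothing. Haramaty et al. (2018) combine moment matching with noise in a related way. Predictors that are read very often are removed beforehand by running a few random segments, a step resembling the search for frequent queries in Impagliazzo and Rudich (1989).

## 3. OPTIMAL VARIABLE SELECTION

### 3.1. Profiled Sequential Screening

We use a scanning version of PSS, with $d$ known. It retains the feature that distinguishes PSS from forward regression: a selected predictor is fitted once and never refitted.

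**Step (1)** (*Profiling*). Read a uniformly random pilot set of $n$ predictors. Let $\widehat Q$ project onto the orthogonal complement of their $d$ leading left singular vectors. Set $R=\widehat Q\mathbb Y$ and $\widehat{\mathcal M}=\emptyset$.

**Step (2)** (*Screening*). Visit in turn each predictor outside the pilot set and outside $\widehat{\mathcal M}$. Compute $\widehat{\mathbb X}_j=\widehat Q\mathbb X_j$ and $\hat\zeta_j=\widehat{\mathbb X}_j^\top R/(\|\widehat{\mathbb X}_j\|\,\|R\|)$. If
$$n\hat\zeta_j^2\ge2(1+\epsilon/4)\log p, \tag{3.1}$$
add $j$ to $\widehat{\mathcal M}$ and subtract from $R$ its projection on $\widehat{\mathbb X}_j$.

**Step (3)** (*Iteration*). Perform Step (2) a total of $1+\lceil4\epsilon^{-1}\log(1/c_0)\rceil$ times, with $c_0$ as in (A1). Stop early if $|\widehat{\mathcal M}|=n$.

With numbers stored to $O(\log n)$ bits, this procedure has $T=O(p)$ and $M=O(n^2\log n)$.

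**Theorem 2.** *Assume (A1)–(A3) and fix $0<\epsilon<1$. For any locations of the relevant predictors,*
$$P\big[\{J_l:l\le k(1+\epsilon)\}\subset\widehat{\mathcal M}\subset\mathcal M_T\big]\to1 .$$
*The same holds if, as in Wang (2012), each step selects the largest $|\hat\zeta_j|$, and one stops when (3.1) fails.*

The closest earlier result is that of Fletcher et al. (2012). They give a sufficient condition of this form for a refitted procedure that is told the ranking of the coefficients. The purpose of Theorem 2 is to show that Theorem 1 is sharp.

### 3.2. The Critical Sample Size

The following is immediate from the two theorems and (2.3).

**Corollary.** *Assume (A1)–(A3), and let $n^*=2\log p\cdot\max_lv_l/b_l^2$. If $n\ge(1+\epsilon)n^*$, then PSS is selection consistent. If $n<(1-\epsilon)n^*$, then every procedure covered by Theorem 1 has $P(\mathcal M_T\subset\widehat{\mathcal M})\to0$.*

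Within these budgets, therefore, adaptive addressing and knowledge of the factors give no first-order gain. Neither does reporting a long list in place of the exact model.

## 4. TWO EXAMPLES

Let $\mathrm{SNR}=\sum_lb_l^2/\sigma^2$ be fixed, and let $k\asymp n/\log p$.

*Example 1.* If all the $b_l$ are equal, then $n^*=2k(1+1/\mathrm{SNR})\log p$. For $n<(1-\epsilon)n^*$ we have $k(1-\epsilon)=0$, so no relevant predictor is found. This failure is computational. The next statement is of a known type (Scarlett and Cevher, 2017), and Appendix F verifies it under our scaling.

**Proposition.** *Assume (A1) and (A3), with all $b_l$ equal. If $n\ge2(1+\epsilon)k\log p/\log(1+\mathrm{SNR})$, then an informed exhaustive search is selection consistent.*

The ratio of the two sample sizes is $(1+1/\mathrm{SNR})\log(1+\mathrm{SNR})$. It is about $2.15$ at $\mathrm{SNR}=5$ and grows without bound.

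*Example 2.* If the coefficients decay geometrically, with $b_l^2/v_l$ constant, then $n^*\sim2k\log p/\log(1+\mathrm{SNR})$. The marginal correlation of the weakest predictor reaches the level $(2\log p/n)^{1/2}$ only when $n\sim(1+\mathrm{SNR})n^*$. This measures the gain from sequential elimination.

## 5. CONCLUDING REMARKS

Theorem 1 does not rule out polynomial time in general. It also requires normal data, a noise variance bounded away from zero, and a dimension larger than every power of $n$. Its computational content lies in the range $k\asymp n/\log p$, where the weak predictors together can carry a fixed share of the variance.

We do not know whether the factor $\log^4n$ can be removed. A time budget much beyond $p\log p$ would exceed the bounds known to us for any explicit short-output problem in this model.

## APPENDIX

### Appendix A. Technical Conditions

Let $0<c_0<1$ be fixed.

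**(A1)** (*Normality*) The variables $Z_i\sim N(0,I_d)$, $\widetilde X_{ij}\sim N(0,\tilde\sigma_j^2)$ and $\tilde\varepsilon_i\sim N(0,\sigma^2)$ are independent. The variances of $Y_i$ and $X_{ij}$ are at most one. Both $\sigma^2$ and $\min_j\tilde\sigma_j^2$ are at least $c_0$.

**(A2)** (*Factor Strength*) The dimension $d$ is fixed. If $d>0$, then $\lambda_{\min}(B^\top B/p)\ge c_0$.

**(A3)** (*Dimensions*) As $n\to\infty$, we have $\log^4n=o(\log p)$, $\log p=o(n/\log n)$, and $k=O(n/\log p)$.

Condition (A3) includes $\log p\asymp n^\hbar$ for every $0<\hbar<1$, and it implies $n=p^{o(1)}$. Below, $n$ is sufficiently large, and $C$ denotes constants depending only on $\epsilon$ and the constants in (A1)–(A3).

### Appendix B. Important Lemmas

For Theorem 1 we may assume $k_0=k(1-\epsilon)<k$ and $M\ge1$. Put $v=v_{k_0+1}\in[c_0,1]$. Call $b$ *weak* if
$$b^2\le2(1-\epsilon)v\log p/n .$$
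Every $b_l$ with $l>k_0$ is weak. Given a sequence $\delta_n\to0$, chosen in Appendix D, call $(y,v')$ *admissible* if $\|y\|^2/n$ and $v'$ are both within $\delta_n$ of $v$.

Let $\varphi_a$ be the $N(0,aI_n)$ density. For admissible $(y,v')$ and weak $b$, define
$$\mu=by/v',\qquad Q=N\{\mu,(1-b^2/v')I_n\},\qquad w(x)=\frac{\varphi_{v'-b^2}(y-bx)}{\varphi_{v'}(y)} . \tag{B.1}$$
By Bayes' formula, $w$ is the density of $Q$ relative to $N(0,I_n)$. The *standardized value* of $x$ is $u=(x-\mu)/(1-b^2/v')^{1/2}$.

**Lemma L1.** *There is a set $\mathcal W$ with $Q(\mathcal W)\ge1-p^{-\epsilon^2/100}$ on which*
$$w(x)\le p^{1-\epsilon/2},\qquad\|u\|^2\le2n,\qquad\big|\,\|y-bx\|^2-\|y\|^2\big|\le C\log p .$$

**Proof.** Let $a=b^2/v'\le2\log p/n$. We have $\|\mu\|^2\le2\{1-\epsilon+o(1)\}\log p$ and
$$\log w=\|\mu\|^2/2+(1-a)^{1/2}\mu^\top u+a(n-\|u\|^2)/2+O(na^2).$$
Take $\mathcal W=\{|\mu^\top u|\le(\epsilon/4)\log p,\ |\|u\|^2-n|\le\epsilon n/8\}$. Under $Q$ the vector $u$ is standard normal, so $Q(\mathcal W^c)\le2p^{-\epsilon^2/64}+2e^{-n/C}$. The first two bounds follow because $na^2=o(\log p)$. For the third, both $bx^\top y=v'x^\top\mu$ and $b^2\|x\|^2$ are $O(\log p)$ on $\mathcal W$. ∎

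In the next two lemmas, densities, integrals and norms refer to $N(0,I_n)$. Write $\mathrm{Ent}(g)=\int g\log g$ and
$$\mathcal T_\rho g(u)=E\,g\{\rho u+(1-\rho^2)^{1/2}u'\},\qquad u'\sim N(0,I_n).$$
This operator contracts $L^1$ and multiplies Hermite coefficients of degree $j$ by $\rho^j$. We use two standard consequences of the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014, Chapter 5):
$$\mathrm{Ent}(\mathcal T_\rho g)\le\rho^2\,\mathrm{Ent}(g),\qquad\|P\|_s\le(s-1)^{j/2}\|P\|_2 . \tag{B.2}$$
Here $g$ is a probability density, $P$ is a polynomial of degree at most $j$, and $s\ge2$.

**Lemma L2.** *Let $q\ge2\log n$ be an even integer, let $\Delta\ge2$ be an integer, and suppose $16q\rho^2\le1$. Let $g$ be a probability density with bounded support. Let $\beta(g)$ be the Euclidean norm of its coefficients on the orthonormal Hermite polynomials of degrees $1,\dots,q\Delta$. Then*
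$$\|\mathcal T_\rho g-1\|_1\le C\{q\rho^2\,\mathrm{Ent}(g)/\Delta+n^{-2}\}+2\beta(g)+2^{-\Delta}.$$

**Proof.** We may assume $\beta=\beta(g)\le1$. Put $\omega=1/(4\sqrt q)$ and $f=\mathcal T_{\rho/\omega}g$. Split $f=f_1+f_2$, where $f_1=f1(f\le e^\Delta)$. Since $f\log f-f+1\ge0$, (B.2) gives
$$z:=\int f_2\le\frac{\mathrm{Ent}(f)}{\Delta-1}\le\frac{32q\rho^2\,\mathrm{Ent}(g)}{\Delta}.$$

Let $P$ be a combination of Hermite polynomials of degree $j$, with $1\le j\le\Delta$ and $\|P\|_2=1$. The degree of $P^q$ is at most $q\Delta$, so
$$\int fP^q\le(1+\beta^2)^{1/2}\|P^q\|_2\le2(2q)^{jq/2}.$$
Hölder's inequality gives $|\int f_2P|\le2z^{1-1/q}(2q)^{j/2}$. Hence the degree $j$ part of $f_1$ has norm at most $\beta+2z^{1-1/q}(2q)^{j/2}$.

The part of $f_1$ above degree $\Delta$ has norm at most $\|f_1\|_2\le e^{\Delta/2}$. Since $\omega\sqrt{2q}<1/2$ and $\omega\sqrt e<1/2$,
$$\|\mathcal T_\omega f_1-(1-z)\|_2\le\beta+2z^{1-1/q}+2^{-\Delta}.$$
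Finally, $\mathcal T_\rho g=\mathcal T_\omega f$, $\|\mathcal T_\omega f_2\|_1=z$, and $z^{1-1/q}\le e(z+n^{-2})$. ∎

**Lemma L3.** *Let $y=\sum_{l\le k'}b_lV_l+\sigma e$, with independent $N(0,I_n)$ vectors $V_l$ and $e$. Let $u_l$ be the standardized value of $V_l$ given $y$. If $8\max_lb_l^2/\sigma^2\le\rho^2\le1$, then for any probability densities $g_l$,*
$$E\Big\{\prod_lg_l(u_l)\,\Big|\,y\Big\}\ge1-2\sum_l\|\mathcal T_\rho g_l-1\|_1 .$$

**Proof.** Write $e=(e_1+e_2)/\sqrt2$ with independent standard normal $e_1,e_2$. Put $S_l=\sigma e_1/\sqrt2+\sum_{i\le l}b_iV_i$. Let $s_l$ and $v'$ be the unconditional coordinate variances of $S_l$ and $y$. Both $s_l$ and $v'-s_l$ are at least $\sigma^2/2$.

From now on condition on $y$. A coordinate of $S_l$ has variance $s_l(v'-s_l)/v'\ge\sigma^2/4$. A coordinate of $V_l$ has variance at least $7/8$. Its covariances with the matching coordinates of $S_l$ and $S_{l-1}$ are $b_l(1-s_l/v')$ and $-b_ls_{l-1}/v'$. Both correlations are therefore at most $\rho$ in absolute value. Hence $E\{g_l(u_l)|S_l\}$ and $E\{g_l(u_l)|S_{l-1}\}$ are each within $\|\mathcal T_\rho g_l-1\|_1$ of one in $L^1$.

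Let $G_l=E\{\prod_{i\le l}g_i(u_i)|S_l\}$ and $d_l=(1-G_l)_+\in[0,1]$, with $d_0=0$. Given $S_{l-1}$, the pair $(V_l,S_l)$ is independent of $V_1,\dots,V_{l-1}$. Thus
$$G_l=E\{g_l(u_l)G_{l-1}|S_l\}\ge E\{g_l(u_l)|S_l\}-E\{g_l(u_l)d_{l-1}|S_l\}.$$
It follows that
$$Ed_l\le\|\mathcal T_\rho g_l-1\|_1+E\big[d_{l-1}E\{g_l(u_l)|S_{l-1}\}\big]\le Ed_{l-1}+2\|\mathcal T_\rho g_l-1\|_1 .$$
Sum over $l$ and use $EG_{k'}\ge1-Ed_{k'}$. ∎

For the last lemma, put
$$r=\max(1,T/p),\qquad K=n^7,\qquad t=\Big\lfloor\frac{\epsilon\log p}{30\log(4K)}\Big\rfloor .$$
Then $r=o(\log p/\log^4n)$, and each of $k,r,t$ is at most $n$.

A *decision tree* reads columns adaptively, with unrestricted memory, and then accepts or rejects. Given $K$ trees, the *pattern* $A_j\subset\{1,\dots,K\}$ is the set of trees that read column $j$.

**Lemma L4.** *Let $b_1,\dots,b_{k'}$ be any weak coefficients, with $k'\le k$. Suppose $(y,v')$ is admissible for $v'=\sigma^2+\sum_{l\le k'}b_l^2$. Under $P_0$, let $x_1,\dots,x_{p'}$ be independent $N(0,I_n)$ vectors, where $p/2\le p'\le p$.*

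*Take $K$ decision trees, each reading at most $2rp/K$ columns, and let $F$ be the event that all accept. Assume*
$$P_0(F)\ge e^{-KM},\qquad E_0\big(\#\{j:|A_j|>t\}\,\big|\,F\big)\le p/n^2 . \tag{B.3}$$
*Let $\bar L$ be the average, over sequences $J$ of $k'$ distinct indices, of*
$$L(J)=\varphi_{\sigma^2}\Big(y-\sum_lb_lx_{J_l}\Big)\Big/\varphi_{v'}(y).$$
*Then $E_0(\bar L|F)\ge1-o(1)$, uniformly over all these choices.*

### Appendix C. Proof of Lemma L4

The case $k'=0$ is trivial. Otherwise we proceed in five steps. The first two define candidate columns and study their patterns. The third produces conditional independence. The last two control entropy and moments, so that Lemmas L2 and L3 apply.

**The 1st Step.** Let $Q_l,w_l,\mathcal W_l$ correspond to $b_l$ in (B.1) and Lemma L1. Put
$$\kappa_l=Q_l(\mathcal W_l),\qquad\bar Q_l=Q_l(\cdot|\mathcal W_l),\qquad N=\frac{p'}{np^{1-\epsilon/2}}=p^{\epsilon/2-o(1)} .$$
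Independently for each $j$, give column $j$ the label $l$ with probability $Nw_l(x_j)1(x_j\in\mathcal W_l)/p'$. These probabilities sum to at most $k/n\le1$. Give the label $0$ otherwise.

Let $\xi$ be the vector of labels, and let $\Omega_l$ be the set of columns labeled $l$. Under $P_0(\cdot|\xi)$ the columns are independent, and those in $\Omega_l$ have law $\bar Q_l$.

Draw $J_l$ uniformly from $\Omega_l$, independently over $l$. Write $\mathbb P$ and $\mathbb E$ for the law given $F$, including all auxiliary draws. The function $\nu(x_J)=L(J)/\prod_lw_l(x_{J_l})$ is the density, relative to $\prod_lQ_l$, of the law of $(V_l)$ given $y$ in Lemma L3. There are at most $(p')^{k'}$ sequences of distinct indices. Averaging over the labels therefore gives
$$E_0(\bar L|F)\ge\mathbb E\Big\{\nu(x_J)\prod_l\frac{|\Omega_l|}N\Big\}, \tag{C.1}$$
where the integrand is zero if some $\Omega_l$ is empty.

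**The 2nd Step.** Fix a function $|\phi|\le1$, an index $l$, and a set $H$ of trees. Run the trees outside $H$. The unread columns are exactly those with $A_j\subset H$. Under $P_0$, given what has been read, these columns and their labels remain independent pairs with their original law. Bernstein's inequality gives
$$\Big|\sum_{j\in\Omega_l:\,A_j\subset H}\phi(x_j)-\frac{\kappa_lN}{p'}\,\bar Q_l(\phi)\,\#\{j:A_j\subset H\}\Big|\le N^{0.6}, \tag{C.2}$$
except with $P_0$-probability $2\exp(-N^{0.2}/3)$.

Now $KM=o(N^{0.2})$. By a union bound and (B.3), (C.2) holds for all $l$ and $H$, except with $\mathbb P$-probability $\exp(-N^{0.1})$. Also
$$1(A_j=H)=\sum_{H'\subset H}(-1)^{|H\setminus H'|}1(A_j\subset H').$$
So for $|H|\le t$, (C.2) holds with $A_j=H$ in place of $A_j\subset H$ and with error $2^tN^{0.6}$. There are at most $(2K)^t$ such sets, and $(4K)^t\le N^{0.1}$. Their errors sum to at most $N^{0.7}$.

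Put $H_l=A_{J_l}$ and $U_l=\{j\in\Omega_l:A_j=H_l\}$. Taking $\phi=1$ gives four facts. The first two hold outside the exceptional event.

(a) $|\Omega_l|\ge(1-n^{-2})N$. Take $H$ to contain all trees.

(b) Each tree reads at most a fraction $6r/K$ of $\Omega_l$. Omit that tree from $H$ and subtract.

(c) $\mathbb P(|H_l|>t)\le3n^{-2}$. Subtract all patterns of size at most $t$, and use (B.3).

(d) $\mathbb P(|H_l|\le t,\ |U_l|<N^{0.8})\le3N^{-0.1}$. There are at most $N^{0.1}$ such patterns.

**The 3rd Step.** Let $m=\lfloor N^{1/2}\rfloor$ and
$$D_l=\Big\{j\in\Omega_l:\ H_l\subset A_j\subset\bigcup_iH_i\Big\}\supset U_l .$$
Independently over $l$, draw a uniformly random $m$-subset $I_l$ of $D_l$ containing $J_l$. Put $I_l^\circ=I_l\cap U_l$.

Let $\mathcal G$ be the event that the $H_l$ are pairwise disjoint and that, for every $l$,
$$|\Omega_l|\ge(1-n^{-2})N,\qquad|H_l|\le t,\qquad|D_l|\ge m,\qquad|I_l\setminus I_l^\circ|\le m/n^2 .$$
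We first show $\mathbb P(\mathcal G)\to1$. The first three displayed requirements follow from (a), (c) and (d). By (b), some $H_l$ of size at most $t$ meets another $H_i$ with probability at most $6k^2tr/K+o(1)$.

For the fourth requirement, fix $x$ and $\xi$ satisfying (b). Also fix the $J_i$ with $i\ne l$, and suppose $H^*=\bigcup_{i\ne l}H_i$ has at most $kt$ elements. If $H_l$ is disjoint from $H^*$, each $j\in D_l\setminus U_l$ satisfies $A_j\cap H^*\ne\emptyset$ and $A_j\setminus H^*=H_l$. A given $j$ is thus counted for at most one value of $H_l$. That value has probability $|U_l|/|\Omega_l|$, so averaging over $J_l$ gives
$$E\Big\{1(H_l\c ap H^*=\emptyset)\frac{|D_l\setminus U_l|}{|U_l|}\Big\}\le\frac{\#\{j\in\Omega_l:A_j\cap H^*\ne\emptyset\}}{|\Omega_l|}\le\frac{6ktr}K .$$
The conditional mean of $|I_l\setminus I_l^\circ|$ is at most $m|D_l\setminus U_l|/|U_l|$. By Markov's inequality, the failure probability summed over $l$ is at most $6k^2trn^2/K\le6/n$.

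On $\mathcal G$, define the *record* $\Gamma$ to consist of the sets $H_l$, the sets $I_l$, and the patterns of all members of $\bigcup_lI_l$. Off $\mathcal G$, give $\Gamma$ a single dummy value. Given $(x,\xi)$, a proper record has probability
$$\pi(\Gamma|x,\xi)=1(\text{the recorded patterns are correct})\prod_l\frac{|I_l^\circ|}{|\Omega_l|}\binom{|D_l|-1}{m-1}^{-1}. \tag{C.3}$$
Given $(x,\xi,\Gamma)$, the $J_l$ are independent and uniform on the sets $I_l^\circ$.

Let $\mathcal R$ consist of $\xi$, $\Gamma$, and all columns outside $\bigcup_lI_l^\circ$. Fix these. For each tree, consider the event that it accepts and reads exactly the recorded members of $\bigcup_lI_l$.

On this event, a tree in $H_l$ reads nothing in $I_i^\circ$ for $i\ne l$. So the event, and the tree's whole sequence of reads on it, depend only on $x_{I_l^\circ}$. A tree belonging to no $H_l$ reads none of these columns, so its event and its reads are fixed. Moreover, $D_l$ is determined by the reads of the trees in $H_l$ and of the trees outside $\bigcup_iH_i$.

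Consequently $1_F\,\pi(\Gamma|x,\xi)$ is a product over $l$ of functions of $x_{I_l^\circ}$. Thus, on $\mathcal G$, the vectors $x_{J_l}$ are conditionally independent given $\mathcal R$. Let $g_l$ be the conditional density of the standardized value of $x_{J_l}$, relative to $N(0,I_n)$. It has bounded support. With $\rho^2=16\log p/(c_0n)$, Lemma L3 gives, on $\mathcal G$,
$$\mathbb E\{\nu(x_J)|\mathcal R\}\ge1-2\sum_l\|\mathcal T_\rho g_l-1\|_1 . \tag{C.4}$$

**The 4th Step.** Let $\mathcal K$ be the relative entropy of the law of $x$ given $(\xi,\Gamma,F)$ with respect to $P_0(\cdot|\xi)$. Then
$$\mathbb E(1_{\mathcal G}\mathcal K)=\mathbb E\Big[1_{\mathcal G}\log\frac{\pi(\Gamma|x,\xi)}{P_0(F|\xi)\,\mathbb P(\Gamma|\xi)}\Big].$$
Jensen's inequality gives $\mathbb E\log\{1/P_0(F|\xi)\}\le\log\{1/P_0(F)\}\le KM$.

Each member of $I_l\setminus I_l^\circ$ has one of at most $2^{kt}\le2^{n^2}$ patterns. Hence, given $\xi$, the number of proper records is at most
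$$\mathcal N=\prod_l2^K\binom{|\Omega_l|}m4^m .$$
Since $\log z\le z$, we get $\mathbb E[1_{\mathcal G}\log\{1/(\mathcal N\,\mathbb P(\Gamma|\xi))\}]\le1$. By (C.3), $\pi\le\prod_l\binom{|D_l|}m^{-1}$, and so
$$\mathcal N\pi\le\prod_l2^K\big(4e|\Omega_l|/|U_l|\big)^m .$$

Given $(x,\xi)$, the mean of $\log(|\Omega_l|/|U_l|)$ is the Shannon entropy of $H_l$. Under (b), subadditivity over the $K$ membership indicators bounds it by $6r\log(eK)$. On the exceptional event it is at most $\log p$. Therefore
$$\mathbb E(1_{\mathcal G}\mathcal K)\le KM+1+kK+Ckmr\log n\le Ckmr\log n .$$

The reference law is a product, and the law of $x_{J_l}$ given $\mathcal R$ is an average of $|I_l^\circ|\ge m/2$ marginals. Apply the chain rule, superadditivity and convexity of relative entropy. Changing the reference from $\bar Q_l$ to $Q_l$ adds $\log(1/\kappa_l)\le1$. We obtain
$$\mathbb E\Big\{1_{\mathcal G}\sum_l\mathrm{Ent}(g_l)\Big\}\le\frac2m\,\mathbb E(1_{\mathcal G}\mathcal K)+k\le Ckr\log n . \tag{C.5}$$

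**The 5th Step.** Fix $|\phi|\le1$. Suppose $|H_l|\le t$ and $|U_l|\ge N^{0.8}$. Apply the second step to $\phi$ and to $1$. Outside the exceptional events, the average of $\phi$ over $U_l$ is within $2N^{-0.1}$ of $\bar Q_l(\phi)$.

Condition on $x$, $\xi$, all the $H_i$, and all the sizes $|I_i^\circ|$. These determine $\mathcal G$, and on $\mathcal G$ the set $I_l^\circ$ is a simple random sample from $U_l$. Its average of $\phi$ has variance at most $2/m$. Together with (d), this gives
$$\mathbb E\Big[1_{\mathcal G}\big|\mathbb E\{\phi(x_{J_l})|\mathcal R\}-\bar Q_l(\phi)\big|\Big]\le CN^{-0.1}. \tag{C.6}$$

Set $c_1=\epsilon^2/200$, $q=2\lceil\log n\rceil$ and $\Delta=\lfloor c_1\log p/(6q\log n)\rfloor$. There are at most $(n+1)^{q\Delta}$ orthonormal Hermite polynomials of degrees $1,\dots,q\Delta$. Evaluate them at the standardized value.

In one dimension, the polynomial of degree $j$ is bounded by $(1+|u|)^j$. So each of them is bounded by $n^{q\Delta}$ on $\mathcal W_l$. Each has mean zero under $Q_l$, so by Cauchy's inequality its mean under $\bar Q_l$ is at most $2p^{-c_1}$ in absolute value. Thus (C.6) yields
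$$\mathbb E\{1_{\mathcal G}\,\beta(g_l)\}\le Cn^{3q\Delta}p^{-c_1}\le Cp^{-c_1/2}.$$

By (A3), $16q\rho^2\le1$, $k\rho^2=O(1)$ and $\Delta/\log n\to\infty$. Lemma L2 and (C.5) now give
$$\mathbb E\Big\{1_{\mathcal G}\sum_l\|\mathcal T_\rho g_l-1\|_1\Big\}\le\frac{Cr\log^4n}{\log p}+o(1)\to0 .$$
On $\mathcal G$ we have $\prod_l|\Omega_l|/N\ge1-1/n$. The lemma follows from (C.1) and (C.4). ∎

### Appendix D. Proof of Theorem 1

**The 1st Step.** Condition on $\mathbb Z$, the seed, the pairs $(J_l,x_{J_l})$ for $l\le k_0$, and
$$y=\sum_{l>k_0}b_lx_{J_l}+\sigma e .$$
These determine $\mathbb Y$. With probability tending to one, $|\|y\|^2/n-v|\le n^{-1/4}$. Fix such a $y$; all bounds below are uniform.

The procedure is now a deterministic function of the remaining columns $x$. Write $J=(J_l)_{l>k_0}$. Under $P_0$, let these columns be independent standard normal vectors, with $J$ uniform and independent of them. The true conditional law of $(x,J)$ has density
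$$L(J)=\varphi_{\sigma^2}\Big(y-\sum_{l>k_0}b_lx_{J_l}\Big)\Big/\varphi_v(y)$$
relative to $P_0$.

Cut the run into $K$ segments of at most $2rp/K$ reads. Its *trace* $\mathbf s=(s_1,\dots,s_K)$ lists the states at the ends of the segments, and it has at most $2^{KM}$ values. For fixed $\mathbf s$, let tree $i$ run segment $i$ from $s_{i-1}$ and accept if it ends in $s_i$; here $s_0$ is the initial state.

The event $F_{\mathbf s}$ that all these trees accept is exactly the event that the trace is $\mathbf s$. The probability to be bounded is therefore
$$\sum_{\mathbf s}E_0\big[1_{F_{\mathbf s}}\,L(J)\,1\{J\text{ avoids }\widehat{\mathcal M}(\mathbf s)\}\big]. \tag{D.1}$$
A uniform $J$ avoids a fixed list of $M$ indices with probability at least $1-2kM/p$. At the cost of a factor $1-o(1)$, we may take $J$ uniform among the unlisted columns in each term.

**The 2nd Step.** We next remove the frequently read columns. Mark each segment independently with probability $\pi_0=3\log n/t=o(1)$. With probability tending to one, at most $2\pi_0K$ segments are marked; consider only such markings.

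For fixed $\mathbf s$, first reveal the listed columns. Then run the marked trees. Then reveal further columns in index order, until exactly $\eta p=\lceil4\pi_0rp\rceil$ unlisted columns have been revealed. Call this set $\mathcal E$, and call everything revealed the *transcript*. Note that
$$1/n\le\eta\le Cr\log^2n/\log p\to0 .$$
Under $P_0$, the values in $\mathcal E$, taken in order of discovery, are independent standard normal vectors. Given the transcript, so are the $p'\ge p/2$ unrevealed columns.

With $P_0$-probability tending to one, the realized trace and its transcript satisfy (B.3) for the unrevealed columns. Indeed, summing over traces, the probability that $P_0(F_{\mathbf s}|\text{transcript})<e^{-KM}$ is at most $(2/e)^{KM}$. Also, a column read by more than $t$ segments escapes all marked segments with probability at most $(1-\pi_0)^t\le n^{-3}$. By Markov's inequality, the second condition in (B.3) fails with probability at most $1/n$.

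**The 3rd Step.** We must account for relevant predictors that fall in $\mathcal E$. Put
$$G=\{l>k_0:J_l\in\mathcal E\},\qquad y_G=y-\sum_{l\in G}b_lx_{J_l},\qquad v_G=v-\sum_{l\in G}b_l^2 .$$
Then $L=L_GL'$, where $L_G=\varphi_{v_G}(y_G)/\varphi_v(y)$. The factor $L'$ is the likelihood ratio of Lemma L4 for $(y_G,v_G)$ and the coefficients outside $G$.

Subtracting the members of $G$ one at a time, in increasing order of $l$, expresses $L_G$ as a product of weights $w$ of the form (B.1). Call $(G,J_G)$ *regular* if $|G|\le\sqrt\eta\,n/\log p$ and each subtracted column lies in the set $\mathcal W$ for the current residual. Each such subtraction changes the squared norm by at most $C\log p$, and the variance by at most $2\log p/n$. By induction, every intermediate pair is admissible with $\delta_n=n^{-1/4}+C\sqrt\eta$.

We claim that, with $P_0$-probability tending to one and simultaneously for all $\mathbf s$,
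$$E_J\big[L_G\,1\{(G,J_G)\text{ is regular}\}\big]\ge1-o(1). \tag{D.2}$$

Fix $\mathbf s$, a sequence of coefficient indices and discovery ranks in $\mathcal E$, and the next coefficient. Condition on the columns in this sequence, and suppose it is regular so far. On the other columns of $\mathcal E$, the next weights $w1_{\mathcal W}$ are independent. They lie in $[0,p^{1-\epsilon/2}]$ and have mean at least $1-p^{-\epsilon^2/100}$. By Chernoff's inequality, their average is at least $1-n^{-2}$, except with probability $\exp(-p^{\epsilon/3})$.

There are at most $2^{KM}(kp)^{k+1}$ choices, so this holds for all of them with probability tending to one. Averaging over the positions one at a time gives the lower bound $(1-n^{-2})^k$ for each $G$ of permitted size. Finally, $E_J|G|\le2\eta k$. By (A3), the size restriction fails with probability $O(\sqrt\eta)$. This proves (D.2).

**The 4th Step.** Fix a trace and transcript satisfying (B.3) and (D.2). Given a regular $(G,J_G)$, the other locations are uniform among the unrevealed columns. By Lemma L4, the mean of $L'$ given $F_{\mathbf s}$ and the transcript is at least $1-o(1)$, uniformly in $(G,J_G)$. By (D.2), the conditional mean of $L$ is then at least $1-o(1)$.

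These traces and transcripts have total $P_0$-probability $1-o(1)$, and $L\ge0$. Hence (D.1) tends to one. ∎

### Appendix E. Proof of Theorem 2

All statements hold with probability tending to one, uniformly over the steps of the algorithm.

**The 1st Step.** The pilot set $\mathcal P$ avoids $\mathcal M_T$, because $nk/p\to0$. Suppose $d>0$. The rows of $B$ have norm at most one, so Chebyshev's inequality and (A2) give $\lambda_{\min}(B_{\mathcal P}^\top B_{\mathcal P})\ge c_0n/2$. By the optimality of the truncated singular value decomposition,
$$\|\widehat Q\mathbb ZB_{\mathcal P}^\top\|\le\|\widehat Q\mathbb X_{\mathcal P}\|+\|\widetilde{\mathbb X}_{\mathcal P}\|\le2\|\widetilde{\mathbb X}_{\mathcal P}\|\le6\sqrt n$$
in operator norm. Hence $\|\widehat Q\mathbb Z\|\le C$, which is trivial when $d=0$.

Condition on $\mathbb Z$ and the pilot data. Put $x_j'=\widehat Qx_j$ and $e'=\widehat Qe$. For $j\notin\mathcal P$,
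$$\widehat{\mathbb X}_j/\tilde\sigma_j=x_j'+a_j,\qquad\widehat Q\mathbb Y=\sigma e'+\sum_lb_lx'_{J_l}+a_0,$$
where the $a_j$ are fixed vectors of norm at most $C$. Since $\log p=o(n)$, we have $\|x_j'+a_j\|^2=n\{1+o(1)\}$ uniformly in $j$.

**The 2nd Step.** Consider the run restricted to relevant predictors. It has at most $k+1$ residuals, and they are independent of the irrelevant $x_j'$. A normal tail bound and a union bound give $n\hat\zeta_j^2<2(1+\epsilon/4)\log p$ for all irrelevant $j$ and all these residuals. So the actual run equals the restricted run, under either selection rule.

**The 3rd Step.** Let $\hat b_l$ be the coefficient fitted to $x'_{J_l}+a_{J_l}$, and zero before that predictor is selected. Each update is an orthogonal projection, so Pythagoras' identity gives $\sum_l\hat b_l^2=O(1)$. Thus
$$R=\sigma e'+\sum_l(b_l-\hat b_l)x'_{J_l}+a,\qquad\|a\|=O(1+\sqrt k)=o(\sqrt n).$$
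Since $k=o(n)$, the Gram matrix of $(e',x'_{J_1},\dots,x'_{J_k})/\sqrt n$ tends to the identity in operator norm. Therefore
$$R^\top e'/n=\sigma+o(1),\qquad\|R\|^2/n=\sigma^2+\sum_l(b_l-\hat b_l)^2+o(1). \tag{E.1}$$

The vector $z_l=(\sigma x'_{J_l}-b_le')/(\sigma^2+b_l^2)^{1/2}$ is $N(0,\widehat Q)$. It is independent of $\widehat Q\mathbb Y$ and the other columns. Until $J_l$ is selected, the residuals coincide with those of a run that ignores $J_l$, and that run is independent of $z_l$. A union bound gives $|z_l^\top R|\le3\|R\|\sqrt{\log n}$ for every unselected $l$.

Solving the definition of $z_l$ for $x'_{J_l}$ and using (E.1), we obtain for every unselected $l$
$$(x'_{J_l}+a_{J_l})^\top R/n=b_l\{1+o(1)\}+O\big(\sqrt{\log n/n}\big).$$
Let $S$ be the set of selected labels. Applying this at each moment of selection gives $\sum_{l\in S}(b_l-\hat b_l)^2=o(1)+O(k\log n/n)=o(1)$. By (E.1), an unselected $l$ therefore passes (3.1) whenever
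$$nb_l^2\ge2(1+\epsilon/2)\Big(\sigma^2+\sum_{i\notin S}b_i^2\Big)\log p . \tag{E.2}$$

**The 4th Step.** Suppose the first unselected label $l$ is at most $k(1+\epsilon)$. Then $l$ satisfies (E.2), so the largest-correlation rule cannot stop.

In the scanning rule, the next scan selects every remaining $i\le k(1+\epsilon)$ with $v_i\ge v_l(1+\epsilon/2)/(1+\epsilon)$. So until all labels up to $k(1+\epsilon)$ are selected, each scan multiplies $v_l$, for the first unselected $l$, by at most $e^{-\epsilon/4}$. Since $c_0\le v_l\le1$, the stated number of scans suffices.

Finally, round the stored pilot data and residuals to precision $n^{-3}$. This adds $o(1)$ to the bound on $\|\widehat Q\mathbb Z\|$, to $\|a\|$, and to $\sum_l\hat b_l^2$. It preserves all the independence statements, so the proof is unchanged. ∎

### Appendix F. Proof of the Proposition

Assume $\epsilon\le1$, and write $b$ for the common coefficient. Put $y=\mathbb Y-\mathbb Z\gamma$ and
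$$\ell_A=\varphi_{v_1-|A|b^2}\Big(y-b\sum_{j\in A}x_j\Big).$$
Accept a set $A$ of size $k$ if $\ell_A/\ell_S\ge p^{(1+\epsilon/2)|A\setminus S|}$ for every proper subset $S$ of $A$.

Suppose $A$ has $h\ge1$ irrelevant members, and take $S=A\cap\mathcal M_T$. Then $E(\ell_A/\ell_S)=1$. There are at most $(kp)^h$ such sets. So some false set is accepted with probability at most $\sum_{h\ge1}(kp^{-\epsilon/2})^h\to0$.

Now take $A=\mathcal M_T$ and $|A\setminus S|=h$. Let $i_h=(n/2)\log(1+hb^2/\sigma^2)$. By concavity, $i_h\ge(1+\epsilon)h\log p$. The variable $\log(\ell_A/\ell_S)-i_h$ is distributed as $(1-e^{-2i_h/n})^{1/2}z^\top z'$, with independent $z,z'\sim N(0,I_n)$. Its moment generating function is at most $e^{s^2i_h}$ for $|s|\le1$. It therefore falls below $-\epsilon i_h/4$ with probability at most $p^{-\epsilon^2h/64}$.

Since $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, a union bound over the at most $k^h$ choices of $S$, and then over $h$, shows that $\mathcal M_T$ is accepted with probability tending to one. ∎
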